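\documentclass{ifacconf}
\usepackage{natbib}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}
\begin{frontmatter}

\title{Global Flatness of Discrete-time Systems with Time-varying Flat Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The linearization of a flat discrete-time system along a trajectory is reachable. We study global converses of this fact for smooth submersive systems, with flat outputs that may depend on past and future values and explicitly on the time-step. The first result concerns systems on $\mathbb{R}^n$ with unconstrained inputs whose equations can be completed to a globally invertible map. Such a system is globally flat if and only if it has a smooth dead-beat tracking law. An equivalent condition is that, for some $N$, all linearizations are $N$-step reachable and the inputs that connect any two given states in $N$ steps form a contractible set. The second result holds on every state manifold and needs no topological assumption: For each $N$, there is one real-valued output which is a flat output of the nonlinear system along all trajectories with $N$-step reachable linearization simultaneously. Its parameterization is local, and we prove that in general no such output has a single-valued parameterization. For time-invariant systems, the flat outputs are periodic in time.
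\end{abstract}

\end{frontmatter}

\section{Introduction}

Flatness goes back to \cite{FLMR:1995}, and owes its popularity to the simple solutions it provides for motion planning and tracking. For discrete-time systems, there are by now tests for forward-flatness and backward-flatness, see \cite{KDS:2023} and \cite{SKS:2026a}, and conditions for the general case that involve partial differential equations, see \cite{Kaldmae:2022}. The exact linearization of flat systems is also well developed (see e.g. \cite{SKS:2026b}). These results are local or generic, whereas a planned motion may cross large parts of the state space. A flat output can become singular on the way even though another one would still work. For continuous-time systems, \cite{KLO:2018} call such singularities apparent and handle them with an atlas of flat outputs. Global conditions are known for static feedback linearizability (see e.g. \cite{DBE:1985}), but we are not aware of a characterization of globally flat discrete-time systems.

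Our starting point is \cite{KDGS:2022}. Extending \cite{DKS:2022} and \cite{GM:2020}, its authors define flatness as a one-to-one correspondence between system trajectories and free sequences. Both directions use finite time windows and may depend explicitly on the time-step $k$. They prove that the linearization of a flat system along a trajectory is flat, and hence reachable. We keep their notion of flatness and ask what follows if this necessary condition holds along many trajectories at once, or along all of them.

We obtain two main results. Theorem \ref{thm:global} gives necessary and sufficient conditions for global flatness. It applies to systems on $\mathbb{R}^n\times\mathbb{R}^m$ for which the invertible extension of the system equations used in \cite{KDGS:2022} exists globally. Besides reachable linearizations, exactly one further property is required: the solution sets of the point-to-point steering problems must be contractible. It follows that global flatness is not only sufficient but also necessary for smooth global dead-beat tracking, and that a uniform lower bound on the reachability Gramians implies global flatness. Theorem \ref{thm:common} shows what the linearization condition achieves on its own. For every smooth submersive system on a manifold, a single real-valued output is a flat output along all trajectories whose linearization is $N$-step reachable. On this set of trajectories, all apparent singularities can thus be removed simultaneously. The parameterization may have several branches, and Proposition \ref{prop:branches} shows that this cannot be avoided in general. Both theorems need the explicit dependence on $k$. For time-invariant systems they yield periodic flat outputs, and they do not decide whether a time-invariant one exists.

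Several ingredients are borrowed. Grouping time-steps into blocks is the idea of multirate control, see \cite{GK:1988} or \cite{MNC:1992}. Joining the past of one trajectory to the future of another is the controllability concept of \cite{Willems:1991}, and lifting paths through an endpoint map is the continuation method of \cite{Sussmann:1993}. The first theorem rests on results of \cite{Stallings:1962} and \cite{Meigniez:2002}. The second rests on a fiberwise version of the submersion theorem of \cite{Phillips:1967}, which we prove and which is closely related to the foliated $h$-principle of \cite{Bertelson:2002}.

Section 2 introduces the required notions of flatness. Global flatness is characterized in Section 3, and Section 4 constructs the flat output without apparent singularities. Section 5 contains examples that illustrate the results and show their limits.

\paragraph*{Notation}

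Smooth means $C^\infty$. Manifolds are Hausdorff, second countable, and without boundary, and contractible sets are nonempty. Components of vectors carry superscripts, and a bar denotes a finite sequence, as in $\bar u=(u(k),\ldots,u(k+N-1))$. We abbreviate $w=(x,u)$. The trivial vector bundle of rank $r$ is written $\underline{\mathbb{R}}^r$. ``Near a set'' means on some neighborhood of it.

\section{Flatness along Sets of Trajectories}

We study systems
\begin{equation}
x^{+}=f(k,x,u)\,,\quad k\in\mathbb{Z}\,,\label{eq:sys}
\end{equation}
whose state lies in a manifold $\mathcal X$ of dimension $n\geq1$ and whose input lies in an open set $\mathcal U\subset\mathbb{R}^m$, $m\geq1$. Throughout, $f$ is smooth and submersive, i.e., $\mathrm{rank}(\partial_{(x,u)}f)=n$. A trajectory is a solution $w(k)$ defined for all $k\in\mathbb Z$. The linearization along a trajectory is
\begin{equation}
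\Delta x^{+}=A(k)\Delta x+B(k)\Delta u\,,\label{eq:lin}
\end{equation}
with $A=\partial_xf$ and $B=\partial_uf$ evaluated on the trajectory.

A \emph{segment} of length $N$ at time $k$ is a point $(x,\bar u)\in\mathcal X\times\mathcal U^N$, consisting of the state $x(k)$ and the next $N$ inputs. We denote the resulting state $x(k+N)$ by $E_{k,N}(x,\bar u)$. The Jacobian $R_{k,N}=\partial_{\bar u}E_{k,N}$ is the reachability matrix
\[
[A(k+N-1)\cdots A(k+1)B(k),\,\ldots,\,B(k+N-1)]
\]
of (\ref{eq:lin}), and the segment is called \emph{regular} if it has rank $n$. The linearization along a trajectory is \emph{$N$-step reachable} if all segments of length $N$ of the trajectory are regular. The sets
\begin{equation}
\mathcal S_{k,N}(x,x')=\{\bar u\in\mathcal U^N : E_{k,N}(x,\bar u)=x'\}\label{eq:steering}
\end{equation}
are called \emph{steering sets}.

Following \cite{KDGS:2022}, we consider smooth maps
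\begin{align}
y(k)&=\varphi(k,w(k-q),\ldots,w(k+q))\label{eq:out}\\
w(k)&=F(k,y(k-q),\ldots,y(k+q))\label{eq:par}
\end{align}
with $y\in\mathbb{R}^m$ and an integer $q$ that does not depend on $k$. Here $\varphi(k,\cdot)$ is a function on an open set of segments of length $2q+1$. The maps describe a one-to-one correspondence if three identities hold for every $k$:
\begin{enumerate}
\item[(I1)] Substituting (\ref{eq:out}) into (\ref{eq:par}) returns $w(k)$.
\item[(I2)] The map (\ref{eq:par}) satisfies the system equations (\ref{eq:sys}).
\item[(I3)] Substituting (\ref{eq:par}) into (\ref{eq:out}) returns $y(k)$.
\end{enumerate}
Each identity involves finitely many variables. As usual, delaying $y$ gives a parameterization that contains only forward-shifts.

\begin{defn}\label{def:flat}
The system (\ref{eq:sys}) is \emph{globally flat} if there are everywhere defined maps (\ref{eq:out}) and (\ref{eq:par}) for which (I1)--(I3) hold everywhere.

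An output (\ref{eq:out}) is a \emph{flat output along a trajectory} $w^*$, with output sequence $y^*$, if there is a map (\ref{eq:par}) such that each of the identities holds near the corresponding values of $w^*$ or $y^*$. The system is \emph{flat along a set} $\mathcal T$ of trajectories if one output is a flat output along every $w^*\in\mathcal T$, with the same $q$. The parameterization is \emph{single-valued} on $\mathcal T$ if, in addition, one map (\ref{eq:par}) serves for all $w^*\in\mathcal T$.
\end{defn}

All our flat outputs are assembled from blocks by the following elementary observation.

\begin{lem}\label{lem:block}
Let $M\geq1$. For every $j\in\mathbb Z$, let $D_j$ be an open set of segments of length $M$ at time $jM$, let $O_j\subset\mathbb{R}^{Mm}$ be open, and let $Y_j:D_j\to O_j$ and $p_j:O_j\to\mathcal X$ be smooth. Assume that
\begin{equation}
E_{jM,M}=p_j\circ Y_j\label{eq:factor}
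\end{equation}
on $D_j$, and that $\Theta_j(x,\bar u)=(x,Y_j(x,\bar u))$ is a local diffeomorphism. Denote by $w_j$ the segment of length $M$ at time $jM$ of a trajectory. Then
\begin{equation}
\bar y_j=(y(jM),\ldots,y(jM+M-1))=Y_j(w_j)\label{eq:blockout}
\end{equation}
is a flat output, with $q=2M$, along every trajectory with $w_j\in D_j$ for all $j$. If every $\Theta_j$ is a diffeomorphism from $\mathcal X\times\mathcal U^M$ onto $\mathcal X\times\mathbb{R}^{Mm}$, the system is globally flat.
\end{lem}

\begin{pf}
Define the parameterization by
\begin{equation}
w_j=\Theta_j^{-1}(p_{j-1}(\bar y_{j-1}),\bar y_j)\,,\label{eq:blockpar}
\end{equation}
using the local inverses at the considered trajectory, or the global ones. By (\ref{eq:factor}), a trajectory satisfies $x(jM)=p_{j-1}(\bar y_{j-1})$, which gives (I1). The segment (\ref{eq:blockpar}) starts at $p_{j-1}(\bar y_{j-1})$ and ends at $p_j(\bar y_j)$, so consecutive segments fit together. This is (I2). Finally, $Y_j$ maps (\ref{eq:blockpar}) to $\bar y_j$, which is (I3). \qed
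\end{pf}

Near one regular segment, a suitable $Y_j$ is obtained by completing $E_{jM,M}$ to local coordinates. The problem treated below is whether such a completion exists on the whole space of segments, or on its entire regular part.

\section{Conditions for Global Flatness}

In this section, $\mathcal X=\mathbb{R}^n$ and $\mathcal U=\mathbb{R}^m$. To define backward-shifts, \cite{KDGS:2022} complete the system equations by $m$ functions $\zeta=g(k,x,u)$ to a locally invertible map. The global version of this requirement reads as follows.
\begin{enumerate}
\item[(G)] For every $k$ there are functions $g$ such that $(x,u)\mapsto(f(k,x,u),g(k,x,u))$ is a diffeomorphism of $\mathbb{R}^{n+m}$.
\end{enumerate}
It holds with $g=u$ for the exact discretization of every continuous-time system whose vector fields are complete for constant inputs.

A \emph{dead-beat tracking law} with horizon $N$ consists of smooth, everywhere defined maps $\bar u=\kappa_k(x;x_d,\bar u_d)$, $k\in\mathbb Z$, of the actual state $x$ and a desired segment $(x_d,\bar u_d)$, such that
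\begin{align}
E_{k,N}(x,\kappa_k(x;x_d,\bar u_d))&=E_{k,N}(x_d,\bar u_d)\,,\label{eq:db1}\\
\kappa_k(x_d;x_d,\bar u_d)&=\bar u_d\,.\label{eq:db2}
\end{align}
Thus, every initial error is removed in $N$ steps, and the desired input is applied if there is no error.

\begin{thm}\label{thm:global}
For a system (\ref{eq:sys}) on $\mathbb{R}^n\times\mathbb{R}^m$ which meets (G), the following statements are equivalent.
\begin{enumerate}
\item[(a)] The system is globally flat.
\item[(b)] For some $N$, there is a dead-beat tracking law with horizon $N$.
\item[(c)] For some $N$, all segments of length $N$ are regular and all steering sets $\mathcal S_{k,N}(x,x')$ are contractible.
\item[(d)] For some $N$, there exists for every $k$ and $x$ a complete Riemannian metric $G(\bar u)$ on $\mathbb{R}^{Nm}$ such that the weighted reachability Gramian satisfies
\begin{equation}
R_{k,N}\,G^{-1}R_{k,N}^{T}\succeq I\quad\text{for all }\bar u\,.\label{eq:gram}
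\end{equation}
\end{enumerate}
The implications (c) $\Leftrightarrow$ (d) $\Rightarrow$ (a) also hold without (G). If the system is time-invariant and meets (c), the flat output can be chosen periodic with period $5N$.
\end{thm}

The proof uses two results from differential topology.
\begin{enumerate}
\item[(T1)] A product of two contractible manifolds of positive dimension is diffeomorphic to a Euclidean space if its dimension is at least five, see \cite{Stallings:1962}.
\item[(T2)] A surjective submersion whose fibers are all diffeomorphic to $\mathbb{R}^r$ is a smooth locally trivial bundle, see \cite{Meigniez:2002}.
\end{enumerate}
A contractible manifold need not be Euclidean. For this reason we do not work with the steering sets of (c) individually, but with products of them.

\begin{pf}
(a) $\Rightarrow$ (b). Let $N=2q+1$. Extend the segments $(x,\bar u_d)$ and $(x_d,\bar u_d)$ at time $k$ to trajectories $w$ and $w_d$, by setting $u=0$ at later and $\zeta=0$ at earlier times. By (G) this is possible, and the extensions depend smoothly on the segments. Let $y$ and $y_d$ be their flat outputs, and define
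\[
\hat y(l)=\begin{cases}y(l)\,,&l\leq k+q\\ y_d(l)\,,&l>k+q\,.\end{cases}
\]
Under (\ref{eq:par}), the sequence $\hat y$ yields a trajectory $\hat w$ with $\hat w(k)=w(k)$ and $\hat w(k+N)=w_d(k+N)$. We define $\kappa_k$ as its inputs at the times $k,\ldots,k+N-1$. This map is smooth and satisfies (\ref{eq:db1}). For $x=x_d$ we have $\hat w=w=w_d$, which gives (\ref{eq:db2}).

(b) $\Rightarrow$ (c). We omit the indices $k,N$. Differentiating (\ref{eq:db1}) with respect to $x$ at $x=x_d$ yields
\[
\partial_xE+R\,\partial_x\kappa=0
\]
at the arbitrary segment $(x_d,\bar u_d)$. By submersivity, $[\partial_xE,R]$ has rank $n$. Hence $R$ has rank $n$.

Let $\bar\zeta(x,\bar u)$ collect the $N$ values of $\zeta$ along a segment. By (G), the map $H=(E,\bar\zeta)$ is a diffeomorphism of $\mathbb{R}^{n+Nm}$. For fixed $x$ and $x'$, set
\begin{equation}
\rho(\bar u)=\kappa\big(x;H^{-1}(x',\bar\zeta(x,\bar u))\big)\,.\label{eq:retraction}
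\end{equation}
The desired segment in (\ref{eq:retraction}) ends at $x'$, so $\rho$ takes its values in $\mathcal S(x,x')$ by (\ref{eq:db1}). If $\bar u\in\mathcal S(x,x')$, the desired segment is $(x,\bar u)$ itself, and $\rho(\bar u)=\bar u$ by (\ref{eq:db2}). The steering set is therefore a retract of $\mathbb{R}^{Nm}$, and hence contractible.

(c) $\Rightarrow$ (a). The steering sets are contractible manifolds of dimension $e=Nm-n$. On the segments of length $5N$ at time $k$, consider the map
\[
\pi(x,\bar u)=(x(k),x(k+N),\ldots,x(k+5N))\in\mathbb{R}^{6n}\,.
\]
Its Jacobian is block triangular, with an identity matrix and five reachability matrices on the diagonal. Thus $\pi$ is a submersion. Its fiber over $(x_0,\ldots,x_5)$ is the nonempty product
\[
\prod_{i=0}^{4}\mathcal S_{k+iN,N}(x_i,x_{i+1})\,.
\]
For $e=0$ this is a point, and for $e\geq1$ it is diffeomorphic to $\mathbb{R}^{5e}$ by (T1). By (T2), $\pi$ is a locally trivial bundle. Since its base is Euclidean, the bundle is trivial. Consequently, there is a smooth map $\psi$ with values in $\mathbb{R}^{5e}$ such that $(\pi,\psi)$ is a diffeomorphism onto $\mathbb{R}^{6n+5e}=\mathbb{R}^{n+5Nm}$. For $k=5Nj$, the maps
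\begin{equation}
Y=(x(k+N),\ldots,x(k+5N),\psi)\label{eq:Y}
\end{equation}
satisfy the global assumptions of Lemma \ref{lem:block}, with $p_j$ a coordinate projection. For a time-invariant system, the same map can be used for all $j$.

(c) $\Rightarrow$ (d). For every $k$ and $x$, the map (\ref{eq:Y}) is a diffeomorphism of the space of input sequences of length $5N$. Let $G$ be the pullback of the Euclidean metric, which is complete. In the coordinates $Y$, the endpoint map is a coordinate projection. Thus (\ref{eq:gram}) holds with equality for the horizon $5N$.

(d) $\Rightarrow$ (c). Regularity follows directly from (\ref{eq:gram}). Fix $k,x,x'$. For an initial value $\bar u_0$, set $\xi=x'-E(x,\bar u_0)$ and solve
\[
\tfrac{\mathrm d}{\mathrm dt}\bar u=G^{-1}R^T(RG^{-1}R^T)^{-1}\xi\,.
\]
By (\ref{eq:gram}), the speed measured with $G$ is at most $|\xi|$. Since $G$ is complete, the solution exists up to $t=1$. Along it we have $\tfrac{\mathrm d}{\mathrm dt}E=\xi$, so it ends in $\mathcal S(x,x')$. It is constant if it starts there. The map from $\bar u_0$ to the value at $t=1$ is therefore a retraction of $\mathbb{R}^{Nm}$ onto the steering set. \qed
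\end{pf}

A particular choice of the metric gives a criterion which involves nothing but the linearizations.

\begin{cor}\label{cor:gram}
A system (\ref{eq:sys}) on $\mathbb{R}^n\times\mathbb{R}^m$ is globally flat if, for some $N$ and some numbers $c(k,x)>0$,
\[
R_{k,N}R_{k,N}^T\succeq\frac{c(k,x)}{1+|\bar u|^2}\,I
\]
holds on all segments. In particular, $x^+=Ax+Bu+h(k,x,u)$ is globally flat if $(A,B)$ is reachable and $\sup\|\partial_{(x,u)}h\|$ is sufficiently small.
\end{cor}

\begin{pf}
The metric $G=c(1+|\bar u|^2)^{-1}I$ is complete and satisfies (\ref{eq:gram}). For the perturbed linear system, $R_{k,n}$ is uniformly close to a constant matrix of rank $n$. \qed
\end{pf}

\begin{rem}\label{rem:continuous}
The constructions of $\kappa$ and of the retraction (\ref{eq:retraction}) also work if $\varphi$ and $F$ are merely continuous. Hence, under (G), continuous global flatness already forces contractible steering sets for all large $N$. If moreover all segments of some fixed length are regular, then so are all longer ones, and a smooth global flat output exists.
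\end{rem}

\section{A Flat Output without Apparent Singularities}

Many systems have some trajectories with a non-reachable linearization, or steering sets with a nontrivial topology. We now return to an arbitrary state manifold $\mathcal X$ and an open input set $\mathcal U\subset\mathbb{R}^m$, and drop the assumption (G).

\begin{thm}\label{thm:common}
Let $\mathcal T$ be any set of trajectories of the system (\ref{eq:sys}). The system is flat along $\mathcal T$ if and only if there is an $N$ such that the linearization along every trajectory of $\mathcal T$ is $N$-step reachable. One can then take $q=8N$ and a flat output that depends only on the system and on $N$. For a time-invariant system, it can be chosen periodic with period $4N$.
\end{thm}

Local completions of the endpoint map cannot simply be patched with a partition of unity, since this destroys the regularity of their Jacobians. We therefore first construct everywhere independent one-forms along the steering sets, and then deform them into differentials of functions. The second step requires some preparation.

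\subsection{Fiberwise local diffeomorphisms}

A \emph{hole} of a compact subset $K$ of a manifold $L$ is a connected component of $L\setminus K$ whose closure in $L$ is compact. In particular, the holes of the empty set are the compact components of $L$. We use the submersion theorem of \cite{Phillips:1967} in its relative and parametric form. This is a case of Gromov's $h$-principle for open manifolds, see Section 7.2 of \cite{EM:2002}.
\begin{enumerate}
\item[(T3)] Let $L$ be a manifold of dimension $d$, and let $\Lambda\subset L$ be a possibly empty compact domain with smooth boundary and without holes. Let $Q$ be a closed ball and $C\subset Q$ a closed set. Consider a smooth family $(\psi_b,\theta_b)$, $b\in Q$, of maps $\psi_b:L\to\mathbb{R}^d$ and coframes $\theta_b$ on $L$. Assume that $\theta_b=\mathrm d\psi_b$ holds near $Q\times\Lambda$, and on all of $L$ for $b$ near $C$. Then there is a smooth homotopy of families of maps and coframes, constant on $Q\times\Lambda$ and on $C\times L$, to a family with $\theta_b=\mathrm d\psi_b$ everywhere.
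\end{enumerate}
In our application, $L$ is a steering set and the parameter is the pair $(x,x')$. The topology of $L$ may change with the parameter, so (T3) does not apply directly. The next lemma closes this gap.

\begin{lem}\label{lem:fiber}
Let $\pi:\mathcal P\to\mathcal B$ be a submersion with fibers $\mathcal P_b$, and let $\mathcal E\to\mathcal B$ be a vector bundle. Assume the following:
\begin{enumerate}
\item[(i)] The bundle $V=\ker\mathrm d\pi$ is isomorphic to $\pi^*\mathcal E$.
\item[(ii)] $\mathcal P$ is a union of compact sets $K_0=\emptyset,K_1,\ldots$ with $K_i\subset\mathrm{int}\,K_{i+1}$, such that $K_i\cap\mathcal P_b$ has no holes in $\mathcal P_b$ for all $i$ and $b$.
\end{enumerate}
Then there is a local diffeomorphism $\Psi:\mathcal P\to\mathcal E$ which maps every $\mathcal P_b$ into $\mathcal E_b$.
\end{lem}

\begin{pf}
A \emph{formal solution} is a pair $\sigma=(\Psi,\theta)$ of a smooth map $\Psi:\mathcal P\to\mathcal E$ over $\mathcal B$ and a bundle isomorphism $\theta:V\to\pi^*\mathcal E$. We call it \emph{exact} at a point if $\theta$ equals the derivative of $\Psi$ along the fiber there. By (i), a formal solution with $\Psi=0$ exists. We need one which is exact everywhere. Set $c=\dim\mathcal B+1$ and $K_i=\emptyset$ for $i<0$.

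\emph{Claim.} If $\sigma$ is exact on $K_i$, there is a formal solution which is exact on $K_{i+1}$ and coincides with $\sigma$ on $K_{i-2c}$.

Applying the claim for $i=0,1,\ldots$ gives a sequence which is eventually constant on every compact set. Its limit is exact everywhere, so it remains to prove the claim. We abbreviate
\[
I_r=K_{i-2r}\,,\quad J_r=K_{i+1+c-r}\,,\quad r=0,\ldots,c\,.
\]

\emph{Step 1: Product charts.} Let $b\in\pi(K_{i+1})$. Lift the coordinate vector fields of a chart around $b$ to $\mathcal P$. Their flows identify an open subset of $\mathcal P$ with a product $W\times L$, on which $\pi$ is the first projection. Here $W$ is a neighborhood of $b$, and $L$ is a relatively compact open neighborhood of $J_0\cap\mathcal P_b$ in $\mathcal P_b$. We also trivialize $\mathcal E$ over $W$.

For $r=1,\ldots,c$, choose an open neighborhood $L_r$ of $J_r\cap\mathcal P_b$ in $\mathcal P_b$ whose closure lies in $\mathrm{int}\,J_{r-1}$. Choose also a compact domain with smooth boundary in $K_{i-2r+1}\cap\mathcal P_b$ whose interior contains $I_r\cap\mathcal P_b$, and let $\Lambda_r$ be the union of this domain and its finitely many holes. By (ii), every point of $\mathcal P_b$ outside $K_{i-2r+1}$ lies in a connected set which avoids the domain and is not relatively compact. Hence $\Lambda_r\subset K_{i-2r+1}\subset\mathrm{int}\,I_{r-1}$. The domain $\Lambda_r$ is contained in $L_r$. It has no holes in $L_r$, because such a hole would also be a hole in $\mathcal P_b$. By compactness, we can shrink $W$ such that, for all $r$,
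\begin{equation}
\begin{aligned}
I_r\cap\pi^{-1}(W)&\subset W\times\Lambda_r\subset\mathrm{int}\,I_{r-1}\,,\\
J_r\cap\pi^{-1}(W)&\subset W\times L_r\subset J_{r-1}\,.
\end{aligned}\label{eq:sandwich}
\end{equation}
Finally, fix a closed coordinate ball $Q\subset W$ centered at $b$.

\emph{Step 2: A covering of the base.} The interiors of these balls cover the compact set $\pi(K_{i+1})$. Since $\dim\mathcal B=c-1$, this covering has a finite refinement by open sets $S$ which fall into $c$ families, each consisting of pairwise disjoint sets. For instance, take the open stars of the vertices in the barycentric subdivision of a fine triangulation, and group them by the dimension of the original simplex. Choose compact sets $Z_S\subset S$ which still cover $\pi(K_{i+1})$. Let $C_r$ be the union of the sets $Z_S$ of the first $r$ families, with $C_0=\emptyset$.

\emph{Step 3: Deformation.} Starting with $\sigma_0=\sigma$, we construct formal solutions $\sigma_1,\ldots,\sigma_c$ with two properties:
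\begin{enumerate}
\item[(P1)] $\sigma_r=\sigma$ on $I_r$.
\item[(P2)] $\sigma_r$ is exact on the part of $J_r$ which lies over some neighborhood of $C_r$.
\end{enumerate}
Suppose that $\sigma_{r-1}$ is given. Let $C$ be a compact neighborhood of $C_{r-1}$ such that $\sigma_{r-1}$ is exact on $J_{r-1}$ over a neighborhood of $C$. Consider a set $S$ of the $r$-th family, together with a product chart whose ball $Q$ contains $S$. By (\ref{eq:sandwich}) and (P1), $\sigma_{r-1}$ is exact near $Q\times\Lambda_r$. By (\ref{eq:sandwich}) and (P2), it is exact on all of $L_r$ for parameters near $C\cap Q$. Thus (T3) provides a homotopy $\sigma^t$, $t\in[0,1]$, on $Q\times L_r$, which starts at $\sigma_{r-1}$ and ends at an exact solution.

Choose a smooth function $\tau$ with values in $[0,1]$ and compact support in $S\times L_r$, which equals one near $J_r\cap\pi^{-1}(Z_S)$. Define
\[
\sigma_r(z)=\sigma^{\tau(z)}(z)\,,\quad z\in S\times L_r\,.
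\]
Do this for all the disjoint sets $S$ of the family, and set $\sigma_r=\sigma_{r-1}$ elsewhere. The result is a formal solution, since the invertibility of $\theta$ is a pointwise condition. The homotopies are constant on $Q\times\Lambda_r$, so (\ref{eq:sandwich}) gives (P1). Nothing changes on the fibers over $C$, and $\sigma_r$ is exact near every set $J_r\cap\pi^{-1}(Z_S)$. Together with the compactness of $J_r$, this gives (P2).

Since $I_c=K_{i-2c}$, $J_c=K_{i+1}$, and $C_c\supset\pi(K_{i+1})$, the formal solution $\sigma_c$ proves the claim. \qed
\end{pf}

\subsection{Proof of Theorem \ref{thm:common}}

\emph{Necessity.} This is the condition of \cite{KDGS:2022}, and we only check that the horizon is uniform. Let $N=2q+1$, and prescribe a value of $\Delta x(k+N)$. By submersivity, it extends to a solution of (\ref{eq:lin}) on $\mathbb Z$. Compute its linearized output $\Delta y$, replace $\Delta y(l)$ by zero for $l\leq k+q$, and apply the linearization of (\ref{eq:par}). By (I1) and (I2), this yields a solution of (\ref{eq:lin}) with $\Delta x(k)=0$ and the prescribed value at $k+N$.

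\emph{Sufficiency.} We may assume $\mathcal T\neq\emptyset$, so that $Nm\geq n$. Set $M=4N$ and fix $k=jM$. Let $\mathcal P$ be the open set of those segments of length $M$ at time $k$ whose four consecutive subsegments of length $N$ are regular. The map
\[
\pi:\mathcal P\to\mathcal X\times\mathcal X\,,\quad\pi(x,\bar u)=(x,E(x,\bar u))
\]
with $E=E_{k,M}$ is a submersion. We verify the two assumptions of Lemma \ref{lem:fiber}.

For (i), note that $V$ consists of the input variations which steer (\ref{eq:lin}) from zero to zero. Because the last subsegment is regular, the first $3N$ of these variations can be chosen freely. Let $V'$ be the kernel of the reachability matrix of the last subsegment. Since exact sequences of smooth vector bundles split, we obtain
\begin{equation}
V\cong\underline{\mathbb{R}}^{3Nm}\oplus V'\,,\qquad E^*T\mathcal X\oplus V'\cong\underline{\mathbb{R}}^{Nm}\,.\label{eq:bundles}
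\end{equation}
As $3Nm\geq2n+1$, Whitney's theorem allows us to embed $\mathcal X$ into $\mathbb{R}^{3Nm}$. Denote the normal bundle by $\nu'$. Then $\underline{\mathbb{R}}^{3Nm}\cong E^*\nu'\oplus E^*T\mathcal X$, and (\ref{eq:bundles}) yields
\[
V\cong E^*\nu'\oplus E^*T\mathcal X\oplus V'\cong E^*\nu'\oplus\underline{\mathbb{R}}^{Nm}=E^*\nu\,,
\]
where $\nu$ is the normal bundle of $\mathcal X$ in $\mathbb{R}^{3Nm}\times\mathbb{R}^{Nm}=\mathbb{R}^{Mm}$. Hence (i) holds for the bundle $\mathcal E=\mathcal X\times\nu$ over $\mathcal X\times\mathcal X$.

For (ii), split every segment into two halves of length $2N$. Let $\mathcal P'$ and $\mathcal P''$ be the manifolds of all segments of length $2N$ at the times $k$ and $k+2N$ whose two subsegments are regular. Then $\mathcal P$ is the closed subset of $\mathcal P'\times\mathcal P''$ on which the halves fit together. Consider the segments in $\mathcal P'$, or in $\mathcal P''$, with given initial and final state. They form a closed submanifold, and the first $N$ inputs define a submersion from it to $\mathbb{R}^{Nm}$, since the second subsegment is regular. A submersion is an open map, so no component of this submanifold is compact.

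Now take arbitrary exhaustions of $\mathcal P'$ and $\mathcal P''$ by compact sets $K_i'$ and $K_i''$, each starting with the empty set and each set lying in the interior of the next. Define
\[
K_i=\mathcal P\cap(K_i'\times K_i'')\,.
\]
Let $(a',a'')\in\mathcal P\setminus K_i$. If $a'\notin K_i'$, keep $a'$ fixed, and let the second half run through the component of $a''$ among the segments with the same initial and final state. This gives a connected, closed, noncompact subset of the fiber of $\pi$ which contains $(a',a'')$ and avoids $K_i$. If $a''\notin K_i''$, exchange the roles of the halves. Thus no point lies in a hole, and (ii) holds.

Lemma \ref{lem:fiber} provides a local diffeomorphism $\Psi:\mathcal P\to\mathcal X\times\nu$ over $\mathcal X\times\mathcal X$. Identify $\nu$ with an open tubular neighborhood $O\subset\mathbb{R}^{Mm}$ of $\mathcal X$, with projection $p:O\to\mathcal X$. Then
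\[
\Psi(x,\bar u)=(x,Y(x,\bar u))\quad\text{and}\quad p\circ Y=E\,.
\]
These are the assumptions of Lemma \ref{lem:block} with $D_j=\mathcal P$. The resulting output is a flat output along every trajectory with $N$-step reachable linearization, with $q=2M=8N$. For a time-invariant system, the same $Y$ serves for all $j$. \qed

\section{Examples}

The first two examples concern Theorem \ref{thm:global}, and the other two Theorem \ref{thm:common}.

\subsection{A Globally Flat System}

For the system
\[
x^{1,+}=x^1+x^2+\tfrac14\sin u\,,\qquad x^{2,+}=x^2+u\,,
\]
the matrix $R_{k,2}$ is bounded and has the determinant
\[
1+\tfrac14\big(\cos u(k)-\cos u(k+1)\big)\geq\tfrac12\,.
\]
By Corollary \ref{cor:gram}, the system is globally flat.

On the other hand, a linearizing output $h(x)$ in the sense of static feedback would have to satisfy
\[
\partial_u(h\circ f)=\tfrac14\cos u\,\partial_{x^1}h(x^+)+\partial_{x^2}h(x^+)=0
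\]
on an open set of values $(x^+,u)$, which forces $\mathrm dh=0$. For single-input systems, a time-invariant flat output exists only in the static feedback linearizable case, see Theorem 1 of \cite{DKS:2022}. Hence the dependence on $k$ cannot be removed from either of our theorems.

\subsection{A Locally but Not Globally Flat System}

Consider
\begin{equation}
x^+=x+u^1+(u^1)^2u^2\,,\label{eq:broughton}
\end{equation}
whose input nonlinearity is a polynomial known from \cite{Broughton:1988}. The system meets (G). With $u^1=1$, every state can be reached from every other in one step. The matrix $B=[1+2u^1u^2,\,(u^1)^2]$ never vanishes. Thus all linearizations are one-step reachable, and by Theorem \ref{thm:common} one output is a flat output along all trajectories.

Nevertheless, (\ref{eq:broughton}) is not globally flat. Let $a,b\in\mathbb{R}^N$ collect the values of $u^1$ and $u^2$. The steering sets are given by
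\[
\sum_{l=1}^N\big(a^l+(a^l)^2b^l\big)=x'-x\,.
\]
For $x'\neq x$ there is no solution with $a=0$, and for every $a\neq0$ the solutions $b$ form an affine hyperplane. The steering set therefore has the homotopy type of the sphere $S^{N-1}$, which is not contractible for any $N$. By Theorem \ref{thm:global} and Remark \ref{rem:continuous}, there is neither a dead-beat tracking law nor a global flat output, not even one with merely continuous maps $\varphi$ and $F$.

The related system $x^+=u^1+(u^1)^2u^2$ is globally flat with $y=u$, although its steering sets are disconnected. So (G) cannot be omitted from the implication (a) $\Rightarrow$ (c).

\subsection{Removal of Apparent Singularities}

The flat example of \cite{KDGS:2022} is
\[
x^{1,+}=x^1+u^1,\quad x^{2,+}=x^2+u^2,\quad x^{3,+}=x^3+u^1u^2\,.
\]
The parameterization given there is singular whenever $u^1$ takes the same value at two consecutive time-steps. With $s=u(k)+u(k+1)$ and $v=u(k+1)-u(k)$, we have
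\[
x(k+2)-x(k)=\big(s^1,\,s^2,\,\tfrac12(s^1s^2+v^1v^2)\big)\,.
\]
A segment of length two is thus regular unless both components of $v$ vanish. Here a flat output as in Theorem \ref{thm:common} can be written down explicitly, even with period two. For even $k$, set
\[
Y=(y(k),y(k+1))=\big(x(k+2),\,(v^1)^2-(v^2)^2\big)\,.
\]
Then $s=(Y^1-x^1(k),Y^2-x^2(k))$ and, in complex notation,
\[
(v^1+\mathrm iv^2)^2=Y^4+2\mathrm i\big(2(Y^3-x^3(k))-s^1s^2\big)\,.
\]
This equation can be solved locally for $v$ whenever $v\neq0$, so Lemma \ref{lem:block} applies to all regular segments. The parameterization has two branches per block.

The role of the normal bundle in Section 4 is visible for the integrator $x^+=x+u$ on the circle. For even $k$, the map $Y=e^{u(k)}(\cos x(k+2),\sin x(k+2))$ takes values in a tubular neighborhood of the circle, and defines a real-valued flat output along all trajectories.

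\subsection{A System without a Single-valued Parameterization}

Finally, we show that the branches in Theorem \ref{thm:common} are not caused by our construction. Consider the system with $n=m=2$ which reads in complex notation as
\begin{equation}
x^+=x+(u)^2\,,\qquad x,u\in\mathbb C\,.\label{eq:complex}
\end{equation}
Let $\mathcal T$ be the set of trajectories with $u(k)\neq0$ for all $k$. These are the trajectories with one-step reachable linearization.

\begin{prop}\label{prop:branches}
No flat output of (\ref{eq:complex}) along $\mathcal T$ has a single-valued parameterization, whatever its window $q$ and its dependence on $k$.
\end{prop}

\begin{pf}
Suppose that such maps $\varphi$ and $F$ exist. Fix a trajectory $w^*$ with $u^*(k)=1$ and an odd integer $M>2q+1$. The trajectories of $\mathcal T$ which coincide with $w^*$ for $k<0$ and for $k\geq M$ form the oriented manifold
\[
\mathcal F=\Big\{\bar u\in(\mathbb C\setminus\{0\})^M:\ \sum_{l=0}^{M-1}(u(l))^2=M\Big\}\,.
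\]
We compute $\int_{\mathcal F}\omega\wedge\omega$ for classes $\omega$ of the compactly supported de Rham cohomology $H_c^{M-1}(\mathcal F)$ in two ways.

First, the flat output maps $\mathcal F$ into the finite-dimensional affine space of sequences which coincide with $y^*$ outside $[-q,M-1+q]$. It is an embedding, since $F$ provides a smooth left inverse. Let $Z$ be the subset of this space on which (\ref{eq:par}) is defined and equal to $w^*(k)$ for all $k<0$ and $k\geq M$. The image of $\mathcal F$ lies in $Z$ by (I1), and it is open in $Z$ by (I2) and (I3). Since $M>2q$, the conditions defining $Z$ do not involve $y(q)$. The union of all translates of the image in the direction of $y^1(q)$ is therefore open in $Z$. It is a manifold which contains $\mathcal F$ as an open subset, and its translation flow moves every compact set off itself. Passing to the orientation cover, we may assume that this manifold is oriented. A closed form with compact support in $\mathcal F$ is then cohomologous, with compact supports, to a translate with disjoint support. Hence $\int_{\mathcal F}\omega\wedge\omega=0$ for every $\omega$.

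Second, let $\mathcal Q\subset\mathbb C^M$ be the full quadric $\sum(u(l))^2=M$. It is diffeomorphic to the tangent bundle of its real sphere $S^{M-1}$. As $M$ is odd, the Poincaré dual $\omega\in H_c^{M-1}(\mathcal Q)$ of this sphere satisfies
\[
\int_{\mathcal Q}\omega\wedge\omega=\pm\chi(S^{M-1})=\pm2\,.
\]
Each reflection $u(l)\mapsto-u(l)$ preserves the orientation of $\mathcal Q$ and reverses that of the sphere, so it maps $\omega$ to $-\omega$. The hypersurface $\{u(0)=0\}$ is fixed pointwise by one of these reflections. The restriction of $\omega$ to it thus equals its own negative and vanishes. By the exact sequence for cohomology with compact supports, $\omega$ is the extension by zero of a class on the complement of the hypersurface. After a signed average over the reflections, this class again changes sign under each of them. Repeating the argument for $u(1),\ldots,u(M-1)$ shows that $\omega$ comes from a class on $\mathcal F$. For this class the integral is $\pm2$, a contradiction. \qed
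\end{pf}

\section{Conclusion}

We have proved two global converses of the linearization condition, for smooth submersive systems and time-varying flat outputs. Reachability of the linearizations with a uniform horizon is necessary and sufficient for one flat output to be valid along a whole set of trajectories, although its parameterization may need several branches. For systems on $\mathbb{R}^n\times\mathbb{R}^m$ which meet (G), global flatness requires in addition exactly the contractibility of the steering sets, and is equivalent to smooth dead-beat tracking. The proofs establish existence and do not give formulas for the flat outputs in general. They also leave open whether the horizon in Theorem \ref{thm:global} can be bounded for interesting classes of systems, and whether dead-beat tracking implies global flatness without (G).

\end{document}
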